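# The Minimax Regret of Heavy-Tailed Bandits for Every Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic $K$-armed bandit when all that is known about the rewards is a bound $B$ on their moment of order $1+\epsilon$. The best regret on a fixed instance is known exactly, whereas the best worst-case regret has been known only up to constant factors. For every fixed $K\ge2$ and every $\epsilon>0$, we determine to first order the smallest regret that can be guaranteed over $T$ rounds with probability $1-\delta$, as $\delta\to0$ with $\log(1/\delta)=o(T)$. The answer is governed by the Rényi divergence of order $1/K$. For $\epsilon=1$ it is $\sqrt{2B(K-1)T\log(1/\delta)}$, which also settles the classical cases of bounded and Gaussian rewards. When the variance may be infinite, the constant is an explicit supremum over two real variables. The optimal algorithm feeds skewed versions of Catoni's influence function to exponential weights. Its analysis rests on a concavity theorem, which we prove using Jacobi polynomials. For $\delta\ge1/T$, a short initial stage makes the algorithm instance-optimal as well.

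## 1. Introduction

A player chooses one of $K$ arms in each of $T$ rounds and receives an independent reward from the chosen arm's unknown distribution. Her regret is the sum of the gaps between the largest mean and the means of the arms she chose. We suppose only that the distributions belong to

$$\mathcal L_B=\{\eta:\ \mathbb E_\eta|X|^{1+\epsilon}\le B\},$$

where $\epsilon$ and $B$ are known, and ask how small a regret she can guarantee.

On a fixed instance the answer is known. Lai and Robbins (1985) and Burnetas and Katehakis (1996) proved logarithmic lower bounds in terms of the Kullback–Leibler divergence. For heavy tails, Bubeck et al. (2013) obtained logarithmic regret, and Agrawal, Juneja and Koolen (2021) attained the exact constant with $\mathrm{KL}_{\inf}$-UCB. Their guarantee takes effect at a horizon that depends on the instance. At any given horizon, the instances that cost the most have gaps too small for it to apply.

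For the worst case, the literature gives orders of growth. The minimax expected regret is of order $\sqrt{KT}$ for bounded rewards (Audibert and Bubeck, 2009). For $\mathcal L_B$ with $\epsilon\le1$ it is of order $K^{\epsilon/(1+\epsilon)}T^{1/(1+\epsilon)}$ (Bubeck et al., 2013; Wei and Srivastava, 2020). High-probability lower bounds appear in Gerchinovitz and Lattimore (2016) and Lattimore and Szepesvári (2020a, Chapter 17). Simchi-Levi et al. (2023) find the optimal orders of regret tails, and Fan and Glynn (2021) and Panda and Agrawal (2026) study the regret tails of instance-optimal algorithms. For two standard Gaussian arms, Bongole et al. (2025) prove a lower bound asymptotic to $\sqrt{T\log(1/\delta)/2}$. None of these works identifies the leading constant of the minimax regret. In mean estimation with finite variance, the corresponding constant is known from Catoni (2012) and Lee and Valiant (2021).

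We find this constant for every number of arms. With two arms and $\epsilon<1$, for example, the minimax regret at confidence $1-\delta$ is asymptotic to

$$\sqrt{1+\epsilon}\;(1-\epsilon)^{\frac{1-\epsilon}{2(1+\epsilon)}}\,(BT)^{\frac1{1+\epsilon}}\Big(\log\frac1\delta\Big)^{\frac{\epsilon}{1+\epsilon}}.\tag{1}$$

With $K$ standard Gaussian arms it is asymptotic to $\sqrt{2(K-1)T\log(1/\delta)}$.

The usual change of measure alters a single arm, and it does not give these values. For a fixed $K$, the likeliest way to suffer a large regret is for all the arms to deviate together, until they look alike. An optimal algorithm must therefore weigh the downward deviations of each arm against the upward deviations of all the others, and the correct balance depends on how often that arm is played. We give each arm an influence function whose skew depends on its current sampling probability. The main difficulty is to show that no unequal allocation then costs more than the uniform one. With finite variance all allocations cost the same. With infinite variance this requires the concavity theorem mentioned above.

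Several ingredients come from earlier work. Symmetric influence functions are due to Catoni (2012). Their best coefficient for $\epsilon<1$ is due to Bhatt et al. (2022), and Wang and Ramdas (2023) use them to build supermartingales. Exponential weights with optimistically biased estimates goes back to Exp3.P (Auer et al., 2002). Lattimore and Szepesvári (2020b) optimise the estimator for the current weights. The tilted measure in our lower bound is the classical one of Shannon et al. (1967).

**Roadmap:** Section 2 defines the minimax regret and gives the lower bound. Section 3 presents the algorithm, with the main results in Section 3.1 and their consequences for other classes in Section 3.2. Section 3.3 contains the regret analysis. Section 3.4 adds instance-optimality, and Section 3.5 discusses computation. We conclude in Section 4. The remaining proofs are in the appendices.

## 2. Background and the lower bound

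Write $p=1+\epsilon$. Unless stated otherwise, $0<\epsilon\le1$. Let $m(\eta)$ be the mean of $\eta$, and let $\mathcal L$ be a class of distributions. For an instance $\mu\in\mathcal L^K$, put $m_a=m(\mu_a)$, $m^*=\max_am_a$ and $\Delta_a=m^*-m_a$. If $A_t$ is the arm played in round $t$, the regret is

$$R_T=\sum_{t=1}^T\Delta_{A_t}=\sum_{a=1}^KN_a(T)\Delta_a,$$

where $N_a(T)$ counts the pulls of arm $a$. Algorithms may be randomised and may depend on $T$, $\delta$ and $\mathcal L$. The minimax regret at confidence $1-\delta$ is

$$R^*(\mathcal L)=\inf\{r:\ \text{some algorithm has }\mathbb P_\mu(R_T>r)\le\delta\text{ for all }\mu\in\mathcal L^K\}.$$

We write $\ell=\log(1/\delta)$. Asymptotic statements refer to the limit

$$\ell\to\infty,\qquad \ell/T\to0,\qquad K\text{ and }\mathcal L\text{ fixed}.\tag{2}$$

To state the answer, define for $0<w<1$ and $x\notin[0,1]$

$$H_w(x)=\frac{w(1-w)}{2\big(|x-w|-|x|^{1-w}|x-1|^{w}\big)},\qquad Q(w)=\sup_{\xi>1,\ \zeta<0}\frac{H_w(\xi)^\epsilon+H_w(\zeta)^\epsilon}{\xi-\zeta},\tag{3}$$

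and set

$$r(\ell)=\Big(\frac{K-1}{K}\,Q(1/K)\,BT\Big)^{1/p}(2K\ell)^{\epsilon/p}.\tag{4}$$

Appendix A shows that $2/3\le Q\le2$, that $Q\equiv1$ when $\epsilon=1$, and that (4) reduces to (1) when $K=2$.

The following bound holds for any class.

**Proposition 1.** *Let $T\ge K$ and $w=1/K$. Let $\eta,\kappa\in\mathcal L$ be mutually absolutely continuous, with $\Delta=m(\kappa)-m(\eta)>0$. Put*

$$g=\log\frac{d\kappa}{d\eta},\qquad D=-\log\mathbb E_\eta e^{wg},\qquad d\rho=e^{wg+D}d\eta,$$

*and suppose $V=\operatorname{Var}_\rho(g)<\infty$. For every algorithm there is an instance, with one arm $\kappa$ and the others $\eta$, on which*

$$\mathbb P\big(R_T\ge(K-1)\lfloor T/K\rfloor\Delta\big)\ge\frac1{2K}\exp\big(-TD-\sqrt{2TV}\big).$$

Here $D/(1-w)$ is the Rényi divergence of order $1/K$ of $\kappa$ from $\eta$. Appendix C proves the proposition and applies it to a pair of three-point distributions, which gives

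$$R^*(\mathcal L_B)\ge(1-o(1))\,r(\ell).\tag{5}$$

## 3. The algorithm

The algorithm uses one influence function for each sampling probability $w$. Let $\gamma=(2\epsilon)^\epsilon/p^p$.

**Lemma 2 (Skewed influence functions).** *There is a constant $M$, depending only on $\epsilon$, with the following property. For each $w\in(0,1)$ there are $c_1(w),c_2(w)>0$ with $c_1(w)+c_2(w)=\gamma Q(w)$, and a function $\varphi_w$, such that for all real $u$,*

$$e^{w\varphi_w(u)}\le1+w\big(u+c_1(w)|u|^p\big),\qquad e^{-(1-w)\varphi_w(u)}\le1+(1-w)\big(-u+c_2(w)|u|^p\big).\tag{6}$$

*Moreover, $|\varphi_w(u)|\le M$ and $\varphi_w(u)^2\le M|u|^p$.*

The construction is explicit and is given in Appendix A. At $w=1/2$, (6) is Catoni's condition up to scaling. Define

$$F(w)=w^{1-\epsilon}(1-w)Q(w),\qquad \Gamma=\gamma KF(1/K).$$

---

**Algorithm 1: Skew-EW$(K,B,\epsilon,T,\delta)$**

**Initialization:** Set $Y_a=0$ for every arm, and

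$$L=\log\frac3\delta,\qquad\lambda=\frac{L}{\epsilon\Gamma T},\qquad\alpha=\Big(\frac\lambda B\Big)^{1/p},\qquad\beta=\frac{1}{2M+2}\sqrt{\frac{\log K}{L}}.$$

**In each round:**

1. Draw an arm $A$ with probabilities $w_a\propto e^{\beta Y_a}$, and observe its reward $X$.
2. For every arm $a$, compute the score and the bonus
$$z_a=\big(\mathbf 1\{A=a\}-w_A\big)\,\varphi_{w_A}(\alpha X/w_A),$$
$$v_a=\min\Big\{M+2,\ \ \lambda(1-w_a)w_a^{-\epsilon}c_2(w_a)+\lambda\sum_{b\ne a}w_b^{1-\epsilon}c_1(w_b)\Big\}.$$
3. Add $y_a=z_a+v_a$ to $Y_a$.

---

The score $z_a$ estimates $\alpha$ times the advantage of arm $a$ over the current mixture of arms. The bonus $v_a$ makes this estimate optimistic.

### 3.1 Main results

We first give a finite-time guarantee.

**Theorem 3.** *Let $K\ge2$ and $\log K\le L\le\epsilon\Gamma T$. For every $\mu\in\mathcal L_B^K$, with probability at least $1-\delta$, Skew-EW satisfies*

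$$R_T\le r(L)\Big(1+C\sqrt{\frac{\log K}{L}}+C\lambda^{1/(2p)}\Big),$$

*where $C$ depends only on $\epsilon$.*

In the limit (2), $L\sim\ell$ and $\lambda\to0$. Together with (5), this proves our main result.

**Theorem 4.** *For every $K\ge2$, $0<\epsilon\le1$ and $B>0$, in the limit (2),*

$$R^*(\mathcal L_B)\sim\Big(\frac{K-1}{K}\,Q(1/K)\,BT\Big)^{\frac1{1+\epsilon}}\Big(2K\log\frac1\delta\Big)^{\frac{\epsilon}{1+\epsilon}}.$$

### 3.2 Bounded, Gaussian and centred classes

The same analysis determines the minimax regret of several other standard models. These include the centred moment class, which Agrawal et al. (2021) proposed for further study.

**Corollary 5.** *Fix $K\ge2$ and $m_0>0$. In the limit (2), the following hold.*

*(a) For $0<\epsilon\le1$ and $\mathcal L=\{\eta:\mathbb E_\eta|X-m(\eta)|^{p}\le B,\ |m(\eta)|\le m_0\}$, we have $R^*(\mathcal L)\sim r(\ell)$.*

*(b) We have $R^*(\mathcal L)\sim\sigma\sqrt{2(K-1)T\log(1/\delta)}$ for each of these classes:*

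- *all distributions on $[0,1]$, or all Bernoulli distributions, with $\sigma=1/2$;*
- *Gaussian distributions with variance $\sigma^2$ and mean in $[-m_0,m_0]$;*
- *$\mathcal L_B$ for any $\epsilon\ge1$, with $\sigma=B^{1/p}$.*

The proof is in Appendix D.

### 3.3 Regret analysis

We show that the estimates are optimistic and that their average under the sampling distribution is small. This average is $\lambda\gamma\sum_aF(w_a)$. The lower bound corresponds to its value at the uniform allocation, so the two bounds meet because of the next result.

**Proposition 6.** *For every $0<\epsilon\le1$, the function $F$ is concave on $(0,1)$. Consequently, $\gamma\sum_aF(w_a)\le\Gamma$ for every positive probability vector $(w_1,\dots,w_K)$, and $\Gamma$ is nondecreasing in $K$.*

The proof is in Appendix B. Optimism is supplied by the following lemma, in which $\langle w,m\rangle=\sum_bw_bm_b$.

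**Lemma 7.** *Suppose $\lambda\le1$. In each round, conditionally on the past, every arm $a$ satisfies*

$$\mathbb E\exp\big(\alpha(m_a-\langle w,m\rangle)-y_a\big)\le1.$$

*Proof.* Apply the second inequality of (6) when $A=a$, and the first when $A\neq a$. Since $\alpha^pB=\lambda$,

$$\mathbb Ee^{-z_a}\le w_a-(1-w_a)\alpha m_a+\lambda(1-w_a)w_a^{-\epsilon}c_2(w_a)+\sum_{b\ne a}\Big(w_b+\alpha w_bm_b+\lambda w_b^{1-\epsilon}c_1(w_b)\Big).$$

If $v_a<M+2$, the right side equals $1-\alpha(m_a-\langle w,m\rangle)+v_a$, and the claim follows from $1+x\le e^x$. If $v_a=M+2$, the exponent in the claim is never positive, because $|z_a|\le M$ and $\alpha|m_a-\langle w,m\rangle|\le2\lambda^{1/p}\le2$. ∎

#### 3.3.1 Proof of Theorem 3

Let arm 1 be optimal, and add a subscript $t$ to the quantities of round $t$. Put $\bar\Delta_t=m^*-\langle w_t,m\rangle$. The constant $C$ may change from line to line.

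We use a standard Chernoff bound. If $W_t\in[0,b]$ is adapted and $0<\theta\le1$, then with probability at least $1-e^{-L}$,

$$\sum_tW_t\le(1+\theta)\sum_t\mathbb E[W_t\mid\text{past}]+bL/\theta.\tag{7}$$

It follows from Markov's inequality and the bound $e^{\theta x}\le1+(\theta+\theta^2)x$ on $[0,1]$. Each of the three events below fails with probability at most $e^{-L}=\delta/3$.

**Controlling the estimate of the optimal arm.** By Lemma 7 and Markov's inequality,

$$\alpha\sum_t\bar\Delta_t\le\sum_ty_{t,1}+L.\tag{8}$$

**Controlling the weights.** We have $\beta|y_{t,a}|\le1$. Applying $e^x\le1+x+x^2$ to the increments of $\log\sum_ae^{\beta Y_a}$ gives

$$\sum_ty_{t,1}\le\frac{\log K}\beta+\sum_t\langle w_t,y_t\rangle+\beta\sum_t\langle w_t,y_t^2\rangle.\tag{9}$$

By construction $\langle w_t,z_t\rangle=0$. By Lemma 2 and Proposition 6,

$$\langle w_t,v_t\rangle\le\lambda\sum_aw_{t,a}^{1-\epsilon}(1-w_{t,a})\big(c_1(w_{t,a})+c_2(w_{t,a})\big)=\lambda\gamma\sum_aF(w_{t,a})\le\lambda\Gamma.$$

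The middle term of (9) is therefore at most $T\lambda\Gamma=L/\epsilon$.

For the last term, $\langle w_t,y_t^2\rangle\le2W_t+2(M+2)\lambda\Gamma$, where

$$W_t=\langle w_t,z_t^2\rangle=w_{t,A_t}(1-w_{t,A_t})\,\varphi_{w_{t,A_t}}(\alpha X_t/w_{t,A_t})^2\le M^2.$$

Since $\varphi_w(u)^2\le M|u|^p$ and $Q\ge2/3$,

$$\mathbb E[W_t\mid\text{past}]\le M\lambda\sum_aw_{t,a}^{1-\epsilon}(1-w_{t,a})\le C\lambda\Gamma.$$

So (7) with $\theta=1$ gives $\sum_tW_t\le CL$. Substituting into (8) and (9),

$$\alpha\sum_t\bar\Delta_t\le\frac{pL}\epsilon+C\sqrt{L\log K}.\tag{10}$$

**Controlling the randomisation.** Apply (7) to $\alpha\Delta_{A_t}\in[0,2\lambda^{1/p}]$, with $\theta=\lambda^{1/(2p)}$. This gives

$$\alpha R_T\le(1+\theta)\,\alpha\sum_t\bar\Delta_t+2\theta L.$$

Finally,

$$\frac{pL}{\epsilon\alpha}=p\,\epsilon^{-\epsilon/p}(\Gamma BT)^{1/p}L^{\epsilon/p}=r(L).$$

Combining the last three displays proves the theorem. ∎

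### 3.4 Combination with $\mathrm{KL}_{\inf}$-UCB

Let $\mathrm{KL}_{\inf}(\eta,x)=\inf\{\mathrm{KL}(\eta,\kappa):\kappa\in\mathcal L_B,\ m(\kappa)\ge x\}$. The bound of Burnetas and Katehakis (1996) requires about $\log T/\mathrm{KL}_{\inf}(\mu_a,m^*)$ pulls of each sub-optimal arm.

For light tails, Ménard and Garivier (2017) and Garivier et al. (2022) attain the corresponding bound together with the minimax order of expected regret. For heavy tails, we can attain it together with the constant of Theorem 4.

**Theorem 8.** *Let $\delta=\delta_T\to0$ with $\delta_T\ge1/T$. There is an algorithm, depending on $T$, with both of the following properties.*

*(a) Uniformly over $\mu\in\mathcal L_B^K$, with probability at least $1-\delta$, $R_T\le(1+o(1))R^*(\mathcal L_B)$.*

*(b) For every $\mu\in\mathcal L_B^K$ with $m^*<B^{1/p}$ and every sub-optimal arm $a$,*

$$\limsup_{T\to\infty}\frac{\mathbb E\,N_a(T)}{\log T}\le\frac1{\mathrm{KL}_{\inf}(\mu_a,m^*)}.$$

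The condition on $m^*$ excludes only a point mass at $B^{1/p}$. The algorithm spends $O(\log^2T)$ rounds discarding arms with the $\mathrm{KL}_{\inf}$ index, and then runs Skew-EW on the rest. The proof is in Appendix D.

### 3.5 Computational cost

Skew-EW stores $K$ numbers and no past rewards. Each round takes $O(K)$ operations and evaluations of $c_1$ and $c_2$. These are fixed functions of one variable, so the cost of a round does not grow with time. For $\epsilon=1$ they are $c_1(w)=(1+w)/6$ and $c_2(w)=(2-w)/6$.

## 4. Conclusion

We have determined the leading term of the minimax high-probability regret for every number of arms and every moment order above one. The hardest instances have one good arm and $K-1$ identical bad arms, and their difficulty is measured by a Rényi divergence of order $1/K$. We close with three remarks.

- Lemma 7 and the derivation of (10) hold for any fixed comparison arm even if the distributions change within $\mathcal L_B$ in response to the past. For $\epsilon<1$, Azuma's inequality bounds the effect of the randomisation by $O(\sqrt{T\ell})=o(r(\ell))$. Competing with the best fixed arm in this adversarial model therefore has the same constant.
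- Our results concern the limit (2). They do not give the exact constant for expected regret, for fixed $\delta$, or for $\delta$ exponentially small in $T$.
- The lower bound uses the symmetry between the arms. The case of a different moment bound for each arm remains open.

## Appendix A. The function $H_w$ and the influence functions

For $a,b>0$, let $d_w(a,b)=(1-w)a+wb-a^{1-w}b^w$. If $a\ne b$, then $x=a/(a-b)$ lies outside $[0,1]$, and $(1-s)a+sb=|a-b|\,|x-s|$ for all $s\in[0,1]$. Hence (3) says that

$$d_w(a,b)=\frac{w(1-w)\,|a-b|}{2H_w(x)}.\tag{11}$$

**Lemma 9 (Harmonic mean representation).** *If $S_w\sim\mathrm{Beta}(2-w,1+w)$, then $H_w(x)=1/\mathbb E|x-S_w|^{-1}$.*

*Proof.* With $(\cdot)_n$ the rising factorial, $\mathbb ES_w^n=(2-w)_n/(3)_n$. For $0<z<1$, the binomial series gives

$$\frac{d_w(1,1-z)}{w(1-w)}=\frac{z^2}2\sum_{n\ge0}\frac{(2-w)_n}{(3)_n}z^n=\frac{z^2}{2}\,\mathbb E\frac1{1-zS_w}.$$

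By (11), this is the claim for $x=1/z>1$. The case $x<0$ follows because $H_w(x)=H_{1-w}(1-x)$ and $1-S_w$ has the law of $S_{1-w}$. ∎

It follows that

$$\operatorname{dist}(x,[0,1])\le H_w(x)\le|x-\mathbb ES_w|,\tag{12}$$

and that the gap in the upper bound tends to zero as $|x|\to\infty$. In particular, $H_w(\xi)+H_w(\zeta)\le\xi-\zeta$. Thus $Q\le2$ in general, and $Q\equiv1$ when $\epsilon=1$. The choice $\xi=2$, $\zeta=-1$ gives $Q\ge2/3$.

For $w=1/2$, the value $h=H_{1/2}(x)$ satisfies $|x-\frac12|=h+\frac1{16h}$. So for $\epsilon<1$,

$$Q(1/2)=\sup_{h>1/4}\frac{h^\epsilon}{h+1/(16h)}=\frac p2\,4^{1-\epsilon}\Big(\frac{1-\epsilon}{p}\Big)^{(1-\epsilon)/2},$$

which gives (1).

### A.1 Proof of Lemma 2

Fix $w$ and drop it from the notation. By the definition of $Q$,

$$\zeta+H(\zeta)^\epsilon/Q\le\xi-H(\xi)^\epsilon/Q\qquad\text{for all }\zeta<0,\ \xi>1.$$

Let $s$ be the infimum of the right side over $\xi>1$. Then

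$$Q\cdot(\xi-s)\ge H(\xi)^\epsilon,\qquad Q\cdot(s-\zeta)\ge H(\zeta)^\epsilon.\tag{13}$$

If $\epsilon<1$, then (12) and (13) give $\min\{s,1-s\}\ge\sup_{y>0}(y^\epsilon/2-y)>0$. If $\epsilon=1$, then $s=\mathbb ES_w=(2-w)/3$. Define

$$c_1=\gamma Q\cdot(1-s),\qquad c_2=\gamma Qs.$$

Both lie in $[c_0,2\gamma]$, for some $c_0>0$ depending only on $\epsilon$.

Maximising over $u$ shows that $|u|-\gamma h^\epsilon|u|^p\le1/(2h)$ for every $h>0$. Take $h=H(a/(a-b))$, multiply by $|a-b|$, and use (11) and (13). This gives

$$u(b-a)\le\frac{d_w(a,b)}{w(1-w)}+(c_1a+c_2b)|u|^p,$$

which also holds when $a=b$. Let $G_1$ and $G_2$ be the two right sides in (6). The last inequality rearranges to

$$a^{1-w}b^w\le(1-w)aG_1+wbG_2\qquad\text{for all }a,b>0.$$

Letting $a/b$ tend to infinity and to zero shows that $G_1,G_2>0$. The choice $a=1/G_1$, $b=1/G_2$ then gives $G_1^{1-w}G_2^w\ge1$. Therefore the interval

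$$\Big[-\frac{\log G_2}{1-w},\ \frac{\log G_1}{w}\Big]$$

is nonempty. Let $\varphi_w(u)$ be its point nearest to zero. Then (6) holds.

If $|u|\ge c_0^{-1/\epsilon}$, then $G_1,G_2\ge1$, and so $\varphi_w(u)=0$. For smaller $|u|$, the inequality $\log(1+x)\le x$ places the interval inside $[u-c_2|u|^p,\ u+c_1|u|^p]$. Hence $|\varphi_w(u)|\le(1+2\gamma/c_0)|u|$ there. Since $p\le2$, both bounds involving $M$ follow. ∎

## Appendix B. Proof of Proposition 6

The two consequences follow from concavity. The first is Jensen's inequality. The second holds because $F(w)/w$ is nonincreasing for a nonnegative concave $F$. For $\epsilon=1$ we have $F(w)=1-w$, so assume $\epsilon<1$.

Let $Z$ be a random variable whose support is a nondegenerate compact interval $[z_-,z_+]$. For $x$ outside this interval, put $H_Z(x)=1/\mathbb E|x-Z|^{-1}$, and define

$$N(Z)=\inf_{\xi>z_+,\ \zeta<z_-}\Big(\frac{\xi-\zeta}{H_Z(\xi)^\epsilon+H_Z(\zeta)^\epsilon}\Big)^{1/(1-\epsilon)}.\tag{14}$$

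Then $N(aZ+b)=|a|N(Z)$ for $a\neq0$. By Lemma 9, $Q(w)=N(S_w)^{-(1-\epsilon)}$.

Put $k=1-2w\in(-1,1)$, $Z_k=2S_w-1$ and $f(k)=N(Z_k)$. The function $f$ is positive, finite and even, and

$$F(w)=(1-w)^\epsilon\Big(\frac{1-k^2}{2f(k)}\Big)^{1-\epsilon}.$$

A weighted geometric mean of positive concave functions is concave. It therefore suffices to prove that $(1-k^2)/f(k)$ is concave. We bound the first two derivatives of $f$.

### B.1 The first derivative

Let $w'<w$, and let $Y\sim\mathrm{Beta}(2-w,w-w')$ be independent of $S_{w'}$. Comparing moments shows that $S_{w'}Y$ has the law of $S_w$.

The variable $S_{w'}Y/\mathbb EY$ has conditional mean $S_{w'}$ given $S_{w'}$, and its support contains $[0,1]$. By Jensen's inequality, its function $H$ is at most that of $S_{w'}$ wherever it is defined. Hence

$$N(S_w)/\mathbb EY\ge N(S_{w'}),\qquad\text{where }\mathbb EY=\frac{2-w}{2-w'}.$$

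This says that $f(k)/(3+k)$ is nonincreasing. Since $f$ is even, $f(k)/(3-k)$ is nondecreasing. So $\log f$ is Lipschitz, and almost everywhere

$$|f'|\le f/2.\tag{15}$$

### B.2 The second derivative

The density of $Z_k$ is proportional to the Jacobi weight $(1-z)^{w}(1+z)^{1-w}$. Its orthonormal polynomials, with $P_0=1$, satisfy $zP_n=b_{n+1}P_{n+1}+a_nP_n+b_nP_{n-1}$ (Szegő, 1975, Chapter 4). Because the two exponents add up to one, the coefficients simplify to

$$a_n=\frac{k}{(2n+1)(2n+3)}\quad(n\ge0),\qquad b_n=\frac12\sqrt{1-\frac{k^2}{(2n+1)^2}}\quad(n\ge1).$$

We rescale so that the variance is constant. Let $y=k/\sqrt{9-k^2}$ and $W_y=\sqrt{1+y^2}\,Z_k$. Since $k\sqrt{1+y^2}=3y$, the recurrence coefficients of $W_y$ are

$$a_n(y)=\frac{3y}{(2n+1)(2n+3)},\qquad b_n(y)=\frac12\sqrt{1+\Big(1-\frac9{(2n+1)^2}\Big)y^2}.$$

Every $a_n(y)$ is linear in $y$, and every $b_n(y)$ with $n\ge1$ is convex in $y$.

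By the Cauchy–Schwarz inequality,

$$H_{W_y}(x)=\inf\big\{\mathbb E\big[|x-W_y|\,P(W_y)^2\big]:\ P\text{ a polynomial},\ \mathbb EP(W_y)=1\big\}.$$

Equality holds because $z\mapsto1/|x-z|$ is a uniform limit of polynomials on the support.

Expand $P$ in the orthonormal polynomials of $W_y$. The signs of the coefficients can be chosen one after another so that every cross term is nonpositive. On each of the convex regions $\pm x>\sqrt{1+y^2}$, this gives

$$H_{W_y}(x)=\inf_t\Big\{\pm\sum_{n\ge0}(x-a_n(y))\,t_n^2-2\sum_{n\ge1}b_n(y)\,t_{n-1}t_n\Big\}.$$

The infimum runs over finitely supported nonnegative sequences with $t_0=1$. Each expression in braces is concave in $(x,y)$. Hence $H_{W_y}(x)$ is jointly concave in $(x,y)$ on each region.

The map $(h_1,h_2)\mapsto(h_1^\epsilon+h_2^\epsilon)^{1/\epsilon}$ is concave and increasing. Therefore

$$h=\big(H_{W_y}(\xi)^\epsilon+H_{W_y}(\zeta)^\epsilon\big)^{1/\epsilon}$$

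is concave in $(\xi,\zeta,y)$. The quantity minimised in (14) equals $h\,((\xi-\zeta)/h)^{1/(1-\epsilon)}$. This is jointly convex in $(\xi-\zeta,h)$ and decreasing in $h$, so it is convex in $(\xi,\zeta,y)$. Minimising over $\xi$ and $\zeta$ shows that $\Phi(y)=N(W_y)$ is convex.

Write $\sigma=\sqrt{9-k^2}$, so that $f(k)=\frac\sigma3\Phi(k/\sigma)$. Then $f'$ has locally bounded variation, and we read second derivatives as measures. Differentiating twice and using (15),

$$f''=\frac{kf'-f}{\sigma^2}+\frac{27}{\sigma^5}\,\Phi''(k/\sigma)\ \ge\ \frac{kf'-f}{9-k^2}\ \ge\ -\frac3{16}f.\tag{16}$$

### B.3 Combining the bounds

By (15) and (16),

$$\begin{aligned}
f\cdot\Big(\frac{1-k^2}{f}\Big)''&=-2+4k\frac{f'}f+(1-k^2)\Big(2\frac{f'^2}{f^2}-\frac{f''}f\Big)\\
&\le-2+2|k|+\frac{11}{16}(1-k^2)\\
&=(1-|k|)\Big(\frac{11}{16}(1+|k|)-2\Big)\le0.
\end{aligned}$$

So $(1-k^2)/f$ is concave. ∎

## Appendix C. Proofs of the lower bounds

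### C.1 Proof of Proposition 1

Let $n=\lfloor T/K\rfloor$. Suppose first that every arm has distribution $\rho$. Some arm gets at most $n$ of the first $Kn$ pulls. So there is an arm $a$ for which the event $E=\{N_a(Kn)\le n\}$ has probability at least $1/K$.

Generate the rewards of arm $a$ from a sequence $(X_i)$, and those of all the other arms from one common sequence $(X'_j)$. The event $E$ says that the other arms reach $(K-1)n$ pulls before arm $a$ is chosen for the $(n+1)$-th time. It is therefore determined by $X_1,\dots,X_n$, by $X'_1,\dots,X'_{(K-1)n}$, and by the algorithm's own randomness.

Let $\mathbb P_\rho$ be the law under which these $Kn$ samples are drawn from $\rho$. Let $\mathbb P$ be the law under which $X_i\sim\kappa$ and $X_j'\sim\eta$. Then

$$\log\frac{d\mathbb P_\rho}{d\mathbb P}=KnD+Z,\qquad Z=w\sum_{j\le(K-1)n}g(X'_j)-(1-w)\sum_{i\le n}g(X_i).$$

Since $w(K-1)=1-w$, under $\mathbb P_\rho$ the variable $Z$ has mean zero and variance $(1-w)nV\le TV/K$. Chebyshev's inequality gives $\mathbb P_\rho(Z>\sqrt{2TV})\le1/(2K)$. Hence

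$$\mathbb P(E)\ge e^{-TD-\sqrt{2TV}}\;\mathbb P_\rho\big(E,\ Z\le\sqrt{2TV}\big)\ge\frac{1}{2K}e^{-TD-\sqrt{2TV}}.$$

On $E$, the regret in this instance is at least $(K-1)n\Delta$. ∎

### C.2 Proof of (5)

Fix $\xi>1$, $\zeta<0$ and $\theta\in(0,1)$, and let $w=1/K$. Write

$$h_1=H_w(\xi),\qquad h_2=H_w(\zeta),\qquad q=\frac{h_1^\epsilon+h_2^\epsilon}{\xi-\zeta}.$$

Define $t>0$ by $w(1-w)Bq\,t^p/2=\theta\ell/T$, so that $t\to0$. Put $n_j=B(th_j)^p/(\xi-\zeta)$. Give $\eta$ and $\kappa$ the following masses, with the remaining mass at zero.

| | at $-1/(th_1)$ | at $1/(th_2)$ |
|---|---|---|
| $\eta$ | $n_1\xi$ | $-n_2\zeta$ |
| $\kappa$ | $n_1(\xi-1)$ | $n_2(1-\zeta)$ |

For small $t$ these are probability measures with $p$-th absolute moment exactly $B$. Their means tend to zero and differ by $\Delta=Bq\,t^\epsilon$.

Summing $d_w$ over the three points and using (11),

$$1-e^{-D}=\frac{w(1-w)}2\Big(\frac{n_1}{h_1}+\frac{n_2}{h_2}\Big)+O(t^{2p})=(1+o(1))\frac{\theta\ell}T.$$

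The function $g$ is bounded at the two nonzero points, which have $\rho$-mass $O(t^p)$, and $g(0)=O(t^p)$. So $TV=O(\ell)$.

The probability in Proposition 1 is thus at least $e^{-(\theta+o(1))\ell}$, which eventually exceeds $\delta$. Consequently,

$$R^*(\mathcal L_B)\ge(K-1)\lfloor T/K\rfloor\Delta\sim\big((1-w)qBT\big)^{1/p}(2K\theta\ell)^{\epsilon/p}.$$

Now let $\theta\uparrow1$ and $q\to Q(1/K)$. ∎

## Appendix D. Proofs of Corollary 5 and Theorem 8

We use three results of Agrawal et al. (2021, Proposition 5 and Lemmas 6 and 10). Let $\hat\eta_s$ be the empirical distribution of $s$ samples from $\eta\in\mathcal L_B$. For $x\ge1$, put $g_x(s)=x+1+2\log(1+s)$.

1. With probability at least $1-e^{-x}$, we have $s\,\mathrm{KL}_{\inf}(\hat\eta_s,m(\eta))<g_x(s)$ for all $s$.
2. For $m(\eta)<y<B^{1/p}$ and small $\tau>0$, the probability that $\mathrm{KL}_{\inf}(\hat\eta_s,y)\le\mathrm{KL}_{\inf}(\eta,y)-\tau$ decays exponentially in $s$.
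3. The function $\mathrm{KL}_{\inf}(\eta,\cdot)$ is continuous on $(-B^{1/p},B^{1/p})$.

Call the set of means of $\{\kappa\in\mathcal L_B:\ s\,\mathrm{KL}(\hat\eta_s,\kappa)\le g_x(s)\}$ the *interval* of the arm after $s$ samples. Let $G$ be the event that every arm's interval always contains its true mean. Applying the first fact to the rewards and to their negatives gives $\mathbb P(G^c)\le2Ke^{-x}$.

By Pinsker's inequality, any two distributions in the set above are within total variation distance $\sqrt{2g_x(s)/s}$. By Hölder's inequality, the interval then has length at most

$$(2B)^{1/p}\big(8g_x(s)/s\big)^{\epsilon/(2p)}.\tag{17}$$

This tends to zero as $s/x\to\infty$.

Below, Skew-EW is sometimes run on a subset of the arms. By Proposition 6, this does not increase $r(\ell)$. If only one arm remains, it is played throughout.

### D.1 Proof of Corollary 5

**Part (a).** For the lower bound, use the pair of Section C.2 with any $B'<B$ in place of $B$. Its means tend to zero, so it eventually lies in $\mathcal L$. Then let $B'\uparrow B$.

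For the upper bound, note that $\mathcal L\subset\mathcal L_{B''}$ with $B''=(B^{1/p}+m_0)^p$. Pull each arm $\lceil\sqrt{\ell\,r(\ell)}\rceil$ times. Since $\ell=o(r(\ell))$, this costs regret $o(r(\ell))$.

Form the intervals for $\mathcal L_{B''}$ with $x=\log(4K/\delta)$. By (17), their lengths are at most a deterministic $\tau=o(1)$. Let $\hat m$ be the largest lower endpoint, and discard the arms whose upper endpoint is below $\hat m$.

With probability at least $1-\delta/2$, an optimal arm remains and every remaining mean is within $\tau$ of $\hat m$. The remaining arms, shifted by $-\hat m$, then have $p$-th absolute moments at most $(B^{1/p}+\tau)^p$. Run Skew-EW on fresh shifted rewards with this bound and with confidence parameter $\delta/2$, and apply Theorem 3.

**Part (b).** For the upper bounds, use $\epsilon=1$ and $B=\sigma^2$. Theorem 4 covers the first class after subtracting $1/2$, and the third by Jensen's inequality. Part (a) covers the Gaussian class.

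For the lower bounds, take $\eta$ and $\kappa$ with means $-\Delta/2$ and $\Delta/2$. Let them be Gaussian for the second class, and supported on $\{-\sigma,\sigma\}$ otherwise, adding $1/2$ for the first class. In each case, as $\Delta\to0$,

$$D\sim\frac{w(1-w)\Delta^2}{2\sigma^2},\qquad V=O(\Delta^2).$$

Choose $\Delta$ so that $TD\sim\theta\ell$ with $\theta<1$. Proposition 1 gives $R^*\ge(1-o(1))\,\sigma\sqrt{2\theta(K-1)T\ell}$. Now let $\theta\uparrow1$. ∎

### D.2 Proof of Theorem 8

Take $x=\log(4KT)$ and $n_0=\lceil\log^2T\rceil$. Then $\mathbb P(G^c)\le1/(2T)\le\delta/2$. The algorithm has three stages, and acts arbitrarily if an interval or the set of kept arms is empty.

1. Pull each arm once. Then, until round $n_0$, pull an arm with the largest upper endpoint. Let $\hat m$ be the largest lower endpoint seen in this stage.
2. Pull each arm until its upper endpoint is below $\hat m$ or it has $n_0$ samples. Discard it in the first case.
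3. Run Skew-EW on the remaining arms with horizon $T$ and confidence parameter $\delta/2$, until the rounds are used up.

**Part (a).** The first two stages take at most $Kn_0=o(r(\ell))$ rounds. On $G$ we have $\hat m\le m^*$, so no optimal arm is discarded. The claim follows from Theorems 3 and 4.

**Part (b).** Fix a small $\tau>0$ and work on $G$. The arm pulled most often in the first stage was last chosen when it had at least $n_0/K-1$ samples and an upper endpoint of at least $m^*$. By (17), $\hat m\ge m^*-\tau$ for all large $T$.

Hence arm $a$, when it has $s\geq1$ samples, is pulled again in the first two stages only if

$$s\,\mathrm{KL}_{\inf}(\hat\mu_{a,s},m^*-2\tau)\le g_x(n_0).$$

It reaches the third stage only if this holds at $s=n_0$.

Let $d=\mathrm{KL}_{\inf}(\mu_a,m^*-2\tau)-\tau$, which is positive for small $\tau$. By the second fact, for $s>g_x(n_0)/d$ the displayed event has probability $O(e^{-cs})$, for some $c>0$. Therefore

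$$\mathbb E\,N_a(T)\le\frac{g_x(n_0)}d+O(1)+O(Te^{-cn_0})+T\,\mathbb P(G^c)=\frac{\log T}d+O(\log\log T).$$

Divide by $\log T$, let $T\to\infty$, and then let $\tau\downarrow0$ using the third fact. ∎
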